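# Robustness of the Iteratively Pre-Conditioned Gradient-Descent Method: A Short Proof and Two Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits distributed linear regression in a noisy server-agent network. Chakrabarti, Gupta and Chopra stated two robustness theorems for the Iteratively Pre-conditioned Gradient-descent (IPG) method, one for *observation noise* and one for *process noise*. Neither can be proved exactly as printed, because each has a scalar counterexample. We correct both and derive them from a single identity, in a few lines each. For observation noise, we keep the original hypotheses and remove a spurious step-size factor from the asymptotic bound. For process noise, we obtain the original bounds when the noise in the pre-conditioner is bounded almost surely instead of in expectation. Independence and one of the two original side conditions are then unnecessary. We show that no moment bound of finite order can replace the almost-sure bound.

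## 1 INTRODUCTION

This paper concerns linear regression when the data are split among $m$ agents that communicate only with a server. Agent $i$ holds a matrix $A^i\in\mathbb R^{n_i\times d}$ and a vector $b^i\in\mathbb R^{n_i}$, which it does not disclose. The task is to compute

$$
x^*\in\arg\min_{x\in\mathbb R^d}\ \sum_{i=1}^m\tfrac12\|A^ix-b^i\|^2. \tag{1}
$$

The IPG method of Chakrabarti, Gupta and Chopra [1, 2] solves (1) by multiplying the aggregate gradient by a matrix that is itself updated iteratively. In [3], the same authors study the method under two kinds of additive noise:

- *observation noise*, which perturbs the vectors $b^i$ (Theorem 1 of [3]);
- *process noise*, which perturbs the iterates (Theorem 2 of [3]).

These two theorems are the main results of [3], and the arguments given there are the only ones for them that we know. System noise is also discussed in [2, Appendix B], which we have not examined. Throughout, theorem and equation numbers of cited papers refer to their arXiv versions.

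Our argument builds on earlier ideas. The recursions for the errors of the pre-conditioner and of the estimate appear in [1, (12), (14)], with noisy forms of the latter in [3, (35), (41)]. Measuring the error from the solution of the perturbed problem is a standard device in least squares. Moments of linear recursions with dependent random coefficients, which underlie Section 4, are a classical subject; see Karlsen [4]. No result of these papers is assumed below.

### 1.1 Summary of Our Contributions

- **A short proof (Sections 2 and 3).** Observation noise only moves the fixed point of the iteration, so both noise models obey one linear recursion. We bound its coefficient along each sample path and take expectations last. This removes from the argument of [3] the imported convergence lemma, the column-by-column convergence estimates, the singular value decomposition, the use of independence, and the monotonicity analysis of the contraction factors. It also gives the exact limit under observation noise.

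- **Necessity of the corrections (Section 4).** The asymptotic bound of [3, Theorem 1] is false for every step-size $\delta<1$. Under the hypotheses of [3, Theorem 2], the claimed bound holds at iterations $0$ and $1$, but it can fail at any later iteration, and the expected error can diverge.

## 2 ROBUSTNESS OF THE IPG METHOD

Algorithm 1 describes the method with both noises present. The observation noise is $w_b^1,\dots,w_b^m$. The process noise consists of the vectors $w^x(t)$ and the matrices $W(t)=[w^k_1(t),\dots,w^k_d(t)]$. Setting either noise to zero gives the corresponding model of [3].

> **Algorithm 1.** The IPG method with noise.
>
> The server fixes deterministic $x(0)\in\mathbb R^d$, $K(0)\in\mathbb R^{d\times d}$ and $\alpha,\delta>0$. In place of $x(t)$ and $K(t)$, it stores
> $$x^o(t)=x(t)+w^x(t),\qquad K^o(t)=K(t)+W(t).$$
> For $t=0,1,2,\dots$:
>
> 1. Agent $i$ receives $x^o(t)$ and $K^o(t)$, and returns
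> $$g^i(t)=(A^i)^T\big(A^ix^o(t)-b^i-w_b^i\big),\qquad R^i(t)=(A^i)^TA^iK^o(t)-\tfrac1m I.$$
> 2. The server sets
> $$K(t+1)=K^o(t)-\alpha\sum_{i=1}^m R^i(t),\qquad x(t+1)=x^o(t)-\delta K^o(t+1)\sum_{i=1}^m g^i(t).$$

### 2.1 Notation, Assumption and the Basic Identity

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_1$ for the $l^1$-norm, and $\|\cdot\|_F$ for the Frobenius norm. Stacking the $A^i$, $b^i$ and $w_b^i$ gives $A$, $b$ and $w_b$. Let $H=A^TA$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The following conditions are those of [3].

**Assumption 1.** The matrix $H$ has full rank, $0<\alpha<2/\lambda_1$, and $0<\delta\le1$.

Put

$$
K^*=H^{-1},\qquad M=I-\alpha H,\qquad \rho_0=\|M\|=\max_j|1-\alpha\lambda_j|<1 .
$$

The theorems of [3] ask for some rate $\rho\in[\varrho,1)$, where $\varrho=(\lambda_1-\lambda_d)/(\lambda_1+\lambda_d)$. Our results hold for every $\rho\in[\rho_0,1)$, and we fix such a $\rho$. It lies in the required range because

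$$
\lambda_1-\lambda_d=\lambda_1(1-\alpha\lambda_d)-\lambda_d(1-\alpha\lambda_1)\le(\lambda_1+\lambda_d)\rho_0 .
$$

Define the errors

$$
z(t)=x(t)-x^*,\quad z^o(t)=x^o(t)-x^*,\quad \widetilde K(t)=K(t)-K^*,\quad \widetilde K^o(t)=K^o(t)-K^*,
$$

and let $\kappa=\|\widetilde K(0)\|$. Finally, let $v=K^*A^Tw_b$, so that $x^*+v$ is the least-squares solution for the corrupted data.

**Lemma 1.** *Under Assumption 1, let $G(t)=(1-\delta)I-\delta\widetilde K^o(t)H$. For every realization of the noise and every $t\ge0$,*

$$
\widetilde K^o(t)=M^t\widetilde K(0)+\sum_{s=0}^tM^{t-s}W(s), \tag{2}
$$

$$
z^o(t+1)-v=G(t+1)\big(z^o(t)-v\big)+w^x(t+1). \tag{3}
$$

*Proof.* Since $Hx^*=A^Tb$, the agents' messages sum to $\sum_iR^i(t)=H\widetilde K^o(t)$ and $\sum_ig^i(t)=H(z^o(t)-v)$. The first sum gives $\widetilde K^o(t+1)=M\widetilde K^o(t)+W(t+1)$, and hence (2). The second gives (3), because $I-\delta K^o(t+1)H=G(t+1)$. ∎

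### 2.2 Robustness against Observation Noise

Here the process noise is zero, and the hypothesis on the observation noise is that of [3].

**Assumption 2.** For some $\eta<\infty$, we have $\mathbb E\|w_b^i\|_1\le\eta$ for every agent $i$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 without process noise satisfies, for all $t\ge0$,*

$$
\mathbb E\|z(t+1)\|\le\big(1-\delta+\delta\lambda_1\kappa\rho^{t+1}\big)\,\mathbb E\|z(t)\|+\delta\eta m\sqrt{\lambda_1}\,\kappa\rho^{t+1}+\frac{\delta\eta m}{\sqrt{\lambda_d}}. \tag{4}
$$

*Moreover, $z(t)\to v$ almost surely and in mean, and*

$$
\lim_{t\to\infty}\mathbb E\|z(t)\|=\mathbb E\|v\|\le\frac{\eta m}{\sqrt{\lambda_d}}. \tag{5}
$$

The proof is in Section 3.1.

Since $\kappa\le\|\widetilde K(0)\|_F$, inequality (4) implies the one-step bound [3, (15)]. That bound is printed with the random variable $\|z(t)\|$ on its right side, which we read as $\mathbb E\|z(t)\|$. A version valid for each realization is (8) below.

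The asymptotic bound claimed in [3] is $\delta\eta m/\sqrt{\lambda_d}$. It agrees with (5) for $\delta=1$, the value used in the experiments of [3]. For $\delta<1$ it is false, and (5) is the best possible bound (Section 4.1).

### 2.3 Robustness against Process Noise

Here the observation noise is zero.

**Assumption 3.** For some $\omega<\infty$ and all $t,j$, we have $\mathbb E\|w^x(t)\|_1\le\omega$, and $\|w_j^k(t)\|_1\le\omega$ almost surely.

In [3], both bounds are imposed in expectation, and the noise vectors are independent. Assumption 3 asks more of the size of $w_j^k(t)$ but allows arbitrary dependence. In particular, it covers the rounding errors used in the experiments of [3], which are functions of the iterates.

As in [3], let

$$
u(t)=1-\delta+\delta\lambda_1\Big(\kappa\rho^t+\omega\sqrt d\sum_{i=0}^t\rho^i\Big),\qquad \omega_{bd}=\frac{1-\rho}{\lambda_1\sqrt d}.
$$

Empty products equal $1$.

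**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 1 without observation noise satisfies, for all $t\ge0$,*

$$
\mathbb E\|z^o(t)\|\le\|z(0)\|\prod_{k=1}^tu(k)+\omega\sum_{s=0}^t\ \prod_{k=s+1}^tu(k). \tag{6}
$$

*If $\omega<\omega_{bd}$, then*

$$
\limsup_{t\to\infty}\mathbb E\|z^o(t)\|\le\frac{\omega}{\delta\,(1-\omega/\omega_{bd})}, \tag{7}
$$

*with strict inequality whenever $\omega>0$ and $\rho>\rho_0$.*

The proof is in Section 3.2.

These are the two bounds of [3, Theorem 2], with the same constants. The further condition $\rho<\rho_{bd}:=\kappa/(\kappa+\omega\sqrt d)$ imposed there is not needed. We write an upper limit because the limit need not exist (Section 4.2).

## 3 PROOFS OF THEOREMS 1 AND 2

Both proofs take norms in Lemma 1.

### 3.1 Proof of Theorem 1

Without process noise, $z^o=z$ and $G(t)$ is deterministic. By (2),

$$
\|\widetilde K(t)\|\le\kappa\rho^t,\qquad \|G(t)\|\le1-\delta+\delta\lambda_1\kappa\rho^t .
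$$

From $Hv=A^Tw_b$ we get $\|Hv\|\le\sqrt{\lambda_1}\|w_b\|$ and $\|Av\|^2=(Av)^Tw_b$. The latter gives $\sqrt{\lambda_d}\|v\|\le\|Av\|\le\|w_b\|$. Identity (3) reads

$$
z(t+1)=G(t+1)z(t)+\delta\widetilde K(t+1)Hv+\delta v,
$$

so

$$
\|z(t+1)\|\le\big(1-\delta+\delta\lambda_1\kappa\rho^{t+1}\big)\|z(t)\|+\delta\Big(\sqrt{\lambda_1}\,\kappa\rho^{t+1}+\frac1{\sqrt{\lambda_d}}\Big)\|w_b\|. \tag{8}
$$

As $\mathbb E\|w_b\|\le\sum_i\mathbb E\|w_b^i\|_1\le\eta m$, we obtain (4) and $\mathbb E\|v\|\le\eta m/\sqrt{\lambda_d}$.

Identity (3) also gives $\|z(t)-v\|\le\|z(0)-v\|\prod_{k=1}^t\|G(k)\|$. The product is deterministic, and it tends to zero because $\limsup_k\|G(k)\|\le1-\delta<1$. Thus $z(t)\to v$ almost surely and in mean, which proves (5). ∎

### 3.2 Proof of Theorem 2

Almost surely $\|W(s)\|\le\|W(s)\|_F\le\omega\sqrt d$ for all $s$, so (2) gives $\|G(t)\|\le u(t)$. Let $a(t)=\mathbb E\|z^o(t)\|$. Then $a(0)\le\|z(0)\|+\omega$, and (3) with $v=0$ gives

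$$
a(t)\le u(t)\,a(t-1)+\omega,\qquad t\ge1 .
$$

Induction on $t$ yields (6).

If $\omega<\omega_{bd}$, then $u(t)\to u_\infty=1-\delta(1-\omega/\omega_{bd})<1$. For any $q\in(u_\infty,1)$ we eventually have $a(t)\le q\,a(t-1)+\omega$, so $\limsup_t a(t)\le\omega/(1-q)$. Letting $q\downarrow u_\infty$ proves (7).

When $\omega>0$, the right side of (7) is strictly increasing in $\rho$. Hence (7) at $\rho_0$ gives strict inequality at $\rho>\rho_0$. ∎

## 4 COUNTEREXAMPLES AND SHARPNESS

This section shows why the statements of [3] had to be changed. It is not used in the proofs above. In every example $m=d=1$, $A=1$, $b=0$ and $\alpha=1/2$. Thus $x^*=0$, $K^*=\lambda_1=\lambda_d=1$ and $\rho_0=1/2$.

### 4.1 Observation Noise

Take $x(0)=0$, $K(0)=1$, and any $w_b$ with $|w_b|=\eta>0$. For instance, $w_b$ may be constant, or may have a symmetric random sign. Then $G(t)=1-\delta$, so

$$
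z(t)=\big(1-(1-\delta)^t\big)w_b,\qquad \lim_{t\to\infty}\mathbb E|z(t)|=\eta .
$$

This attains (5). For every $\delta<1$ it exceeds the bound $\delta\eta$ claimed in [3, Theorem 1].

### 4.2 Process Noise

The argument in [3, (42)–(45)] averages successive contraction factors separately. However, $G(t+1)$ and $z^o(t)$ both depend on $W(0),\dots,W(t)$. A single perturbation of the pre-conditioner enters every later factor, so its higher moments matter. The next result determines exactly how many moments are needed. Its case $p=1$ is the noise hypothesis of [3, Theorem 2].

**Proposition 1.** *Let $1\le p<\infty$. In the setting of Theorem 2, replace Assumption 3 by the following: all the process noise vectors are mutually independent, and*

$$
\mathbb E\|w^x(t)\|_1\le\omega,\qquad \mathbb E\|w_j^k(t)\|_1^p\le\omega^p\qquad\text{for all }t,j.
$$

*(i) The bound (6) holds for every integer $0\le t\le p$.*

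*(ii) For every integer $n>p$ and every $\omega\in(0,1/4]$, there is an instance in which (6) fails at $t=n$ for all $\rho\in[0,1)$. In this instance $\mathbb E\|z^o(t)\|\to\infty$, although $\rho<\rho_{bd}$ and $\omega<\omega_{bd}$ both hold at $\rho=\rho_0$.*

*Proof.* (i) The case $t=0$ is the triangle inequality.

For $t=1$, note that every fixed vector $y$ satisfies $\mathbb E\|W(s)y\|\le\omega\|y\|_1\le\omega\sqrt d\|y\|$. By (2), $\mathbb E\|G(1)y\|\le u(1)\|y\|$. Since $z^o(0)$ is independent of $G(1)$, identity (3) gives (6).

Let $2\le t\le p$. Minkowski's inequality in $L^{p/2}$, applied to $\|W(s)\|_F^2=\sum_j\|w_j^k(s)\|^2$, shows that $\|W(s)\|$ has $L^p$-norm at most $\omega\sqrt d$. By (2), $\|G(k)\|$ has $L^p$-norm at most $u(k)$. Hölder's inequality, with at most $p$ factors, gives

$$
\mathbb E\prod_{k=s+1}^t\|G(k)\|\le\prod_{k=s+1}^tu(k),\qquad 0\le s\le t .
$$

Iterating (3), we have

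$$
\|z^o(t)\|\le\|z(0)\|\prod_{k=1}^t\|G(k)\|+\sum_{s=0}^t\|w^x(s)\|\prod_{k=s+1}^t\|G(k)\| .
$$

Each $w^x(s)$ is independent of the sequence $(G(k))$, so taking expectations proves (6).

(ii) Take $\delta=1$, $x(0)=1$, $K(0)=2$ and $w^x\equiv0$. Then $\kappa=1$. At $\rho=\rho_0=1/2$ we have $\rho_{bd}\ge4/5$ and $\omega_{bd}=1/2$, so both side conditions hold.

For $L\ge1$, let the $W(t)$ be independent, equal to $L$ with probability $(\omega/L)^p$ and to $0$ otherwise. Then $\mathbb E\,W(t)^p=\omega^p$. By Lemma 1,

$$
|z^o(t)|=\prod_{k=1}^t\widetilde K^o(k),\qquad \widetilde K^o(k)\ge2^{s-k}W(s)\ge0\quad(0\le s\le k).
$$

The product of the $n$ consecutive factors starting at index $s$ is therefore at least $2^{-n(n-1)/2}W(s)^n$, whose mean is

$$
c=2^{-n(n-1)/2}\,\omega^pL^{n-p}.
$$

Write $t=rn+l$ with $0\le l<n$. Group the first $rn$ factors into $r$ such blocks, and bound each remaining factor $\widetilde K^o(k)$ below by $W(k)$. These lower bounds involve distinct noise variables, so

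$$
\mathbb E|z^o(rn+l)|\ge c^{\,r}\,\big(\mathbb E\,W(0)\big)^l. \tag{9}
$$

On the other hand, $u(k)\le1+(k+1)/4$ for every $\rho\in[0,1)$. The right side of (6) at $t=n$ is thus at most a constant $C_n$ that depends on neither $L$ nor $\rho$. Since $n>p$, we can choose $L$ with $c>\max\{1,C_n\}$. Both claims now follow from (9). ∎

For a numerical counterexample to [3, Theorem 2], take $p=1$, $n=2$ and $\omega=1/4$, with $W(t)=32$ with probability $1/128$. Then $\mathbb E|z^o(2r)|\ge4^r$ for all $r$, whereas the claimed bound at $t=2$ is at most $127/32<4$.

Two deterministic choices of noise explain the form of (7). Keep $\delta=1$, $x(0)=1$, $K(0)=2$ and $0<\omega\le1/4$.

- If $W\equiv-\omega$ and $w^x\equiv\omega$, then $G(t)\to2\omega$ and $z^o(t)\to\omega/(1-2\omega)$. So (7) holds with equality at $\rho=\rho_0$.
- If $W\equiv0$ and $w^x(t)$ alternates between $0$ and $\omega$, then $G(t)\to0$ and $z^o(t)-w^x(t)\to0$. So $\mathbb E|z^o(t)|$ has no limit.

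## 5 SUMMARY

The robustness of the IPG method against both noises follows from the recursion (3) and a pathwise bound on its coefficient. The theorems of [3] are false as printed, and we have proved corrected versions. Under observation noise, the original hypotheses give the one-step bound and the sharp asymptotic bound $\eta m/\sqrt{\lambda_d}$. Under process noise, the original bounds hold without independence when the pre-conditioner noise is bounded almost surely. With independent noise and only a $p$-th moment bound, the finite-time estimate holds up to iteration $\lfloor p\rfloor$ and in general no further.
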